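# B-SPLINE ESTIMATION OF THE REGRESSION FUNCTION UNDER UNKNOWN INDEPENDENT CENSORSHIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative response is censored by a random partition of the half-line into intervals. The partition has an unknown law and is independent of the response and of a real covariate. This model contains right, left, double, middle and interval censoring. We construct a B-spline estimator by minimizing the worst least squares criterion over a convex confidence set. If the regression function is square integrable and the knots satisfy the usual mesh condition, the estimator converges almost surely in $L_2$. Its limit is the regression function whenever that function is identifiable, and the sharp lower identification bound in general. The response may be unbounded, the probability of an exact observation may be zero, and the degree and number of knots are unrestricted. Twice censoring is also covered, either under a support condition or when the probability of an exact observation is known and positive.

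*Key words and phrases.* Least squares regression, B-splines, censored data, strong universal consistency, partial identification.

## 1. Introduction

For complete data, truncated least squares splines estimate $r(x)=E(Y|X=x)$ consistently under every distribution with $EY^2<\infty$. The knots may depend on the data, provided that they become dense and are not too numerous; see Kohler [10] and Györfi et al. [7].

The corresponding theorems for censored data need more assumptions. Kohler, Máthé and Pintér [11] proved strong consistency for a bounded, right censored response. Kebabi, Laroussi and Messaci [9] treated a bounded response in the twice censoring model of Patilea and Rolin [15]. Under right censoring and further regularity conditions, Brunel and Comte [4] obtained adaptive rates, and Ausset, Clémençon and Portier [1] obtained risk bounds. For current status data, Travis-Lumer and Goldberg [19] proved consistency on a bounded time range, with an inspection density that is bounded below and is either known or smooth. Bian, Yi and He [3] studied boosting with transformed interval censored responses.

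More general results exist without covariates. The strong law of Stute and Wang [18] for Kaplan–Meier integrals requires only integrability. Schick and Yu [17] and van der Vaart and Wellner [21] proved consistency of the maximum likelihood estimator under censoring by finite random partitions.

Our starting point is the work of Laroussi [12, 13], who treats several censoring schemes at once through the probability $g(y)$ that the value $y$ is observed exactly. Theorem 3.1 of [13] states the strong $L_2$ consistency of a least squares B-spline estimator with weights $1/g$. It assumes that $g$ is known and bounded away from zero, and that $Y$ is bounded. It also imposes two mesh conditions and growth conditions on the degree, the number of knots and the truncation level.

We keep the spline spaces and one mesh condition, and change the fitting criterion. This improves the theorem in four ways.

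1. The censoring law may be unknown. It may be the law of any independent random partition into intervals, so that even $g\equiv0$ is allowed. Twice censoring with unknown laws needs a support condition. If $g$ is known, as in [13], then $g(Y)>0$ a.s. is enough.
2. Boundedness of the non-negative response is replaced by $E\,r(X)^2<\infty$. This is weaker than $EY^2<\infty$, and without it the $L_2$ error of every bounded estimate is infinite.
3. There is no growth condition and no truncation.
4. The limit is determined even when $r$ is not identifiable. As a consequence, our estimator converges to $r$ at every law of the model at which $r$ is identifiable and square integrable.

We know of no earlier regression estimator that is consistent over this whole class. We do not study rates, and the unknown censoring law may not depend on the covariate, as it may in [1, 19].

Several ingredients are borrowed. The partition model is a case of coarsening at random [8]. Minimizing a worst risk over a confidence set is the principle of robust sample average approximation [2]; see [14] for a Wasserstein version in regression. Our constraints relax the self-consistency and optimality conditions of Turnbull [20] and Gentleman and Geyer [6]. Relying on one-sided confidence bounds is in the spirit of Donoho [5]. The main new step is a stability property of these constraints that holds for every random interval partition (Step 3 of the proof).

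Section 2 describes the model and the estimator. Section 3 contains the theorem and its proof. Section 4 applies it to the usual censoring schemes.

## 2. B-spline estimator

We begin with the spline space. Let $M,K\ge1$ and $t_{-M}\le\dots\le t_{K+M}$, with $t_0<t_K$. These quantities may depend on $n$ and on the data. Let $B_{j,M,t}$, $-M\le j\le K-1$, be the B-splines of degree $M$. They are non-negative, $B_{j,M,t}$ vanishes outside $[t_j,t_{j+M+1})$, and they sum to one on $[t_0,t_K)$; see [7, Chapter 14]. Put
$$S^+_{t,M}=\Big\{1_{[t_0,t_K)}\sum_{j=-M}^{K-1}a_jB_{j,M,t}\ :\ a_j\ge0\Big\}.$$

We next describe the data. The pair $(X,Y)$ takes values in $\mathbb R\times\mathbb R_+$, where $\mathbb R_+=[0,\infty)$. The law of $X$ is $\mu$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. Intervals of $\mathbb R_+$ are non-empty, may be singletons or unbounded, and are coded by their endpoints and the type of each endpoint.

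Let $U$ be a random element **independent of $(X,Y)$**. Each value $u$ determines a partition of $\mathbb R_+$ into intervals, called *cells*. The cell containing $y$ is $I(u,y)$, and $I$ is jointly measurable. The censored response is
$$A=I(U,Y).$$
To include twice censoring and the setting of [13], we allow the cell itself to be lost. We always record $X$ and an indicator $V$, and we record $A$ when $V=1$. One of the following hypotheses is assumed.

- **H1 (unknown censoring).** $V=1_{\{L<\inf A\}}$, where $L$ is a real variable independent of $(X,Y,U)$ and is recorded when $V=0$. With $\varphi(z)=P(L<z)$, we have $\varphi(\inf A)>0$ a.s.
- **H2 (known recording probability).** $P(V=1|X,A)=\pi(X,A)>0$ a.s., for a known function $\pi$.

The map $I$ and the laws of $U$ and $L$ are unknown. If every cell is recorded, H1 holds automatically with $L\equiv-1$. Under H1 we write $\pi(X,A)=\varphi(\inf A)$. In both cases $w=V/\pi(X,A)$ satisfies
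$$E\,w\,h(X,A)=E\,h(X,A)\qquad\text{for all measurable }h\ge0.\tag{2.1}$$
The setting of [13] is contained in H2, with $A=\{Y\}$, with $V$ the indicator of an uncensored observation, and with $\pi=g$.

Define
$$\ell(y)=\operatorname*{ess\,sup}\ \inf I(U,y),\qquad r_*(x)=E(\ell(Y)|X=x),\tag{2.2}$$
where the essential supremum refers to the law of $U$. The function $\ell$ is non-decreasing, and $0\le\ell(y)\le y$. We have $\ell(y)=y$ if $\{y\}$ is a cell with positive probability, but this is not necessary.

We now construct the estimator from $n\ge3$ i.i.d. records. Let $\mu_n$ be the empirical law of the $X_i$, and put
$$\eta_n=n^{-1/7},\qquad h_n=(\log n)^{-1/2},\qquad \bar w_i=\frac{V_i}{\max(\pi(X_i,A_i),\eta_n)}.$$
Under H2 we use the weights $W_i=\bar w_i$.

Under H1 the variables $Z_i=\max(\inf A_i,L_i)$ are observed. Let $H_n$ be their empirical distribution function, and let $H_n^0$ put mass $(1-V_i)/n$ at each $Z_i$. The reversed product-limit estimator of $\varphi$ is
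$$\varphi_n(s)=\prod_{z\ge s}\Big(1-\frac{H_n^0(\{z\})}{H_n(z)}\Big),$$
where $z$ runs over the distinct observed values. We take
$$W_i=\frac{V_i}{\pi_n(Z_i)},\qquad \pi_n(s)=\begin{cases}\min(1,\varphi_n(s)+\eta_n)&\text{if }H_n(s)\ge h_n,\\ 1&\text{otherwise.}\end{cases}$$
When every cell is recorded, all these weights equal one.

Write $a\sim E$ if the intervals $a$ and $E$ are nested, that is, $a\subset E$ or $E\subset a$. Fix an enumeration $J_1,J_2,\dots$ of the dyadic intervals $[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb Z$, $j\ge0$. Let $\mathcal Q_n$ be the set of probability measures $Q$ on $\mathbb R\times\mathbb R_+$ such that
$$|Q(D\times\mathbb R_+)-\mu_n(D)|\le\eta_n\quad\text{for every interval }D\subset\mathbb R,\tag{2.3}$$
and, for every $J\in\{J_1,\dots,J_n\}$ and every interval $E\subset\mathbb R_+$,
$$\frac1n\sum_{i=1}^n\frac{W_i\,1_{\{X_i\in J,\ A_i\sim E\}}}{Q(J\times(A_i\cup E))+\eta_n}\le1+\eta_n.\tag{2.4}$$
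Only recorded cells enter this sum. The fitting criterion is
$$\mathcal R_n(f)=\sup_{Q\in\mathcal Q_n}\int\big(f(x)^2-2f(x)y\big)\,Q(dx,dy).\tag{2.5}$$
The estimator $r_n$ is any element of $S^+_{t,M}$ with
$$\mathcal R_n(r_n)\le\inf_{f\in S^+_{t,M}}\mathcal R_n(f)+\frac1n.\tag{2.6}$$
We set $r_n=0$ if the infimum is $-\infty$, in particular if $\mathcal Q_n$ is empty.

The set $\mathcal Q_n$ is convex, and $\mathcal R_n$ is convex in the spline coefficients. The integrand in (2.5) equals $(f(x)-y)^2-y^2$. Thus, up to an additive constant, the criterion of [13] is obtained by replacing $\mathcal Q_n$ with a single weighted empirical measure.

## 3. Result

For $\gamma>0$, the region where the knots are too sparse is
$$\Xi_n(\gamma)=(-\infty,t_0)\ \cup\bigcup_{\substack{1\le k\le K\\ t_k-t_{k-M-1}>\gamma}}[t_{k-1},t_k)\ \cup\ [t_K,\infty).$$

**Theorem 3.1.** *In the model of Section 2, assume H1 or H2, and $E\,r_*(X)^2<\infty$. Suppose that for all $C,\gamma>0$,*
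$$\mu\big(\Xi_n(\gamma)\cap[-C,C]\big)\longrightarrow0\quad a.s.,\tag{3.1}$$
*or that this condition holds with $\mu_n$ in place of $\mu$. Then*
$$\int|r_n(x)-r_*(x)|^2\,\mu(dx)\longrightarrow0\quad a.s.$$

The moment condition holds whenever $E\,r(X)^2<\infty$, and $r_*=r$ whenever $\ell(Y)=Y$ a.s.

Call two models *equivalent* if they give the same law to the record and either both satisfy H1 or both satisfy H2 with the same $\pi$. Call $r$ *identifiable* if all equivalent models have the same regression function $\mu$-a.e.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

1. *Every equivalent model has a regression function at least $r_*$, $\mu$-a.e. For each $\varepsilon>0$, one of them has a regression function at most $r_*+\varepsilon$.*
2. *If $r$ is identifiable, then $\|r_n-r\|\to0$ a.s.*
3. *If $r\in L_2(\mu)$ and $r\ne r_*$, there is an equivalent model with a square integrable regression function such that no estimator is consistent in both models, even in probability.*

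**Proof of Theorem 3.1.** Suppose that $\mathcal Q_n$ contains the law of a pair $(X,Y')$ with regression function $r'\in L_2(\mu)$. Then $\mathcal R_n(f)\ge\|f-r'\|^2-\|r'\|^2$ for every $f\in S^+_{t,M}$. Hence the infimum in (2.6) is finite, and
$$\|r_n-r'\|^2\le\|r'\|^2+\inf_{f\in S^+_{t,M}}\mathcal R_n(f)+\frac1n.\tag{3.2}$$
The size of the spline space does not appear in this inequality. We will show that it applies with $r'$ arbitrarily close to $r_*$, and that the infimum is asymptotically at most $-\|r_*\|^2$.

Besides the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, we use two standard facts. Here $P_n$ denotes an empirical measure.

- If a class of $[0,1]$-valued functions has at most $s_n$ distinct restrictions to any $n$ points, then by [7, Theorem 9.1],
$$P\Big(\sup_h|P_nh-Ph|>v\Big)\le8s_ne^{-nv^2/128}.\tag{3.3}$$
- If $h$ is integrable and $\mathcal C$ is a Vapnik–Chervonenkis (VC) class, then $\sup_{C\in\mathcal C}|(P_n-P)(h1_C)|\to0$ a.s. [16, Chapter II].

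Our classes have finite-dimensional Borel parametrizations, so the measurability conditions of [16] hold.

As the interval $E$ varies, the sets $\{a:a\subset E\}$ pick out at most $(n+1)^2$ subsets of $n$ given intervals, since inclusion is decided by two endpoint comparisons. The same is true of the sets $\{a:a\supset E\}$. Therefore the class $\mathcal C_k$ of Boolean combinations of at most $k$ such sets is a VC class. By (2.1), almost surely, for all dyadic $J$ and all $k$,
$$\sup_{C\in\mathcal C_k}\Big|\frac1n\sum_{i=1}^nw_i1_{\{X_i\in J,\,A_i\in C\}}-P(X\in J,A\in C)\Big|\longrightarrow0.\tag{3.4}$$

**Step 1. The weights.** We show that almost surely
$$0\le W_i\le\bar w_i\ \ (i\le n)\ \text{ for all large }n,\qquad\frac1n\sum_{i=1}^n|W_i-w_i|\to0.\tag{3.5}$$

Under H2, for any $c>0$, the average is eventually at most $n^{-1}\sum w_i1_{\{\pi(X_i,A_i)<c\}}$. This tends to $P(\pi(X,A)<c)$, which vanishes as $c\downarrow0$.

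Assume H1, and put $T=\inf A$. The population versions of $H_n$ and $H^0_n$ are
$$H(z)=\varphi(z+)P(T\le z),\qquad H^0(dz)=P(T\le z)\,P(L\in dz).$$
When $H(s)>0$ and $H_n(s)>0$, we have
$$1-\varphi(s)=\int_{[s,\infty)}\frac{\varphi(z+)}{H(z)}H^0(dz),\qquad1-\varphi_n(s)=\int_{[s,\infty)}\frac{\varphi_n(z+)}{H_n(z)}H_n^0(dz).\tag{3.6}$$
The second identity follows by telescoping the product.

Let $e_n$ be the larger of $\sup|H_n-H|$ and the supremum of $|H^0_n-H^0|$ over intervals. By (3.3), $e_n=O(\sqrt{\log n/n})$ a.s. Take $n$ so large that $e_n\le h_n/2$, and take $s_0$ with $H_n(s_0)\ge h_n$. On $[s_0,\infty)$, the step function $\varphi_n(z+)/H_n(z)$ is at most $1/h_n$ and has variation at most $2/h_n$. On the same set, $|1/H_n-1/H|\le2e_n/h_n^2$.

Put $\Delta=|\varphi_n-\varphi|$ and $\Lambda(dz)=H^0(dz)/H(z)$. Subtracting the identities (3.6) and summing by parts gives
$$\Delta(s)\le\frac{5e_n}{h_n^2}+\int_{[s,\infty)}\Delta(z+)\,\Lambda(dz),\qquad s\ge s_0.$$
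Taking right limits gives the same bound for $\Delta(s+)$, with the integral over $(s,\infty)$. We iterate these bounds. Since $\Lambda([s_0,\infty))\le2/h_n$, the chains $s_0\le z_1<\dots<z_k$ have $\Lambda^{\otimes k}$-measure at most $(2/h_n)^k/k!$. Hence, uniformly in $s_0$,
$$\Delta(s_0)\le5e_nh_n^{-2}e^{2/h_n}\le n^{-1/2+o(1)}.$$
This is eventually smaller than $\eta_n$. Then $\pi_n\ge\max(\varphi,\eta_n)$ everywhere, which proves the first part of (3.5).

For each $c>0$, we also have $1/\pi_n\to1/\varphi$ uniformly on $\{\min(H,\varphi)\ge c\}$. By (2.1), the upper limit of the average in (3.5) is therefore at most $P(\min(H(T),\varphi(T))<c)$. This vanishes as $c\downarrow0$, because $\varphi$ and the distribution function of $T$ are both a.s. positive at $T$.

**Step 2. Coverage.** We show that, almost surely, the law of $(X,Y)$ belongs to $\mathcal Q_n$ for all large $n$.

Condition (2.3) follows from the DKW inequality and the Borel–Cantelli lemma. For (2.4), fix $J$ and put $F(\cdot)=P(X\in J,Y\in\cdot)$. For every interval $E$,
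$$\mathbf E\,\frac{1_{\{X\in J,\ A\sim E\}}}{F(A\cup E)+\eta_n}\le1.\tag{3.7}$$
To see this, condition on $U$. If a cell $a$ strictly contains $E$, it is the only cell nested with $E$, and the conditional expectation equals $F(a)/(F(a)+\eta_n)$. Otherwise all cells nested with $E$ lie inside $E$, and the conditional expectation is at most $F(E)/(F(E)+\eta_n)$.

By Step 1, it suffices to check (2.4) with $\bar w_i$ in place of $W_i$. Its left side then equals
$$\frac{P_n(u_11_{\{A\subset E\}})}{\eta_n(F(E)+\eta_n)}+\frac{P_n(u_21_{\{A\supsetneq E\}})}{\eta_n^2},\qquad u_1=\eta_n\bar w1_{\{X\in J\}},\quad u_2=\frac{\eta_nu_1}{F(A)+\eta_n}.$$
By (2.1) and (3.7), its expectation is at most one. The functions $u_1,u_2$ take values in $[0,1]$ and do not depend on $E$. Apply (3.3) to both terms, with $v=\eta_n^3/2$ and $s_n=(n+1)^4$. The probability that the expression exceeds $1+\eta_n$ for some $E$ and some $J\in\{J_1,\dots,J_n\}$ is at most
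$$16n(n+1)^4\exp(-n^{1/7}/512).$$
This is summable, which proves the claim.

Now put
$$Y^\varepsilon=\min(Y,\ell(Y)+\varepsilon),\qquad r^\varepsilon(x)=E(Y^\varepsilon|X=x).$$
By Fubini's theorem, $\inf A\le\ell(Y)$ a.s. Thus either $Y^\varepsilon=Y$ or $\inf A<Y^\varepsilon<Y$. In both cases $Y^\varepsilon\in A$, so $I(U,Y^\varepsilon)=A$ a.s. Moreover, $U$ is independent of $(X,Y^\varepsilon)$. Replacing $Y$ by $Y^\varepsilon$ therefore gives an equivalent model with the same records. Applying the claim to this model, we obtain
$$\text{law}(X,Y^\varepsilon)\in\mathcal Q_n\ \text{ for all large }n\text{ a.s.},\qquad r_*\le r^\varepsilon\le r_*+\varepsilon.\tag{3.8}$$

For the rest of the proof, fix a sample path on which the mesh condition, (3.4), (3.5), and (3.8) for $\varepsilon=1,1/2,\dots$ all hold. Such paths have probability one. Expectations below refer to a new copy of $(X,Y,U)$. By (2.3) and (3.8), the first marginals $\nu_n$ of any $Q_n\in\mathcal Q_n$ satisfy
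$$\sup_{D\text{ interval}}\big(|\nu_n(D)-\mu(D)|+|\nu_n(D)-\mu_n(D)|\big)\longrightarrow0.\tag{3.9}$$

**Step 3. Stability.** We show that, for every sequence $Q_n\in\mathcal Q_n$, every dyadic $J$ and every $z\ge0$,
$$\liminf_nQ_n\big(J\times(z,\infty)\big)\ge P(X\in J,\ \ell(Y)>z).\tag{3.10}$$

Keep the notation $F$, and put $m=\mu(J)$ and $G=G_n=Q_n(J\times\cdot)$. The total masses of $F$ and $G$ are $m$ and $m+o(1)$.

Fix $\theta\in(0,1)$. Split $\mathbb R_+$ into at most $N=\lfloor5/\theta^2\rfloor$ intervals, called *blocks*, each of which is a singleton or has $(F+G)$-measure at most $\theta^2$. For this, take as singletons the finite quantiles of $F+G$ at the positive multiples of $\theta^2$, and as other blocks the remaining gaps. The blocks depend on $n$, but $N$ does not.

For an interval $a$, let $\bar a$ be the union of the blocks meeting $a$, and let $a^\flat$ be the union of the blocks nested with $a$. Put
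$$\psi(a)=\frac{F(a^\flat)}{G(\bar a)+\theta^4}.$$
If a block $E$ is nested with $a$, then $a\cup E\subset\bar a$. Multiply (2.4) by $F(E)$ and sum over the blocks. For large $n$ this gives
$$\frac1n\sum_{i=1}^nW_i1_{\{X_i\in J\}}\psi(A_i)\le m(1+\eta_n).$$

The function $\psi$ is bounded by $\theta^{-4}$. Its value at $a$ is determined by the inclusions between $a$ and each block, and by the inclusions of $a$ in the initial and final unions of blocks. It is therefore constant on each part of a partition into at most $2^{4N}$ sets of $\mathcal C_{4N}$. By (3.4), (3.5) and the independence of $U$,
$$\mathbf E\int\psi(I(U,y))\,F(dy)\le m+o(1).\tag{3.11}$$

We bound the inner integral from below for fixed $U$. Call a cell *heavy* if it is not a singleton and has $F$-measure greater than $\theta$. There are at most $1/\theta$ heavy cells. Each contains a rational number, so the sums below are measurable in $U$. Call a block *free* if it meets no heavy cell. Let $\mathcal D$ be the family of all heavy cells and all free blocks. Its members are disjoint.

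A block that meets a heavy cell without being contained in it is called a *boundary block*. Such a block is not a singleton, and each heavy cell has at most two of them. The boundary blocks thus have total $(F+G)$-measure at most $2\theta$. They cover every point that lies in no member of $\mathcal D$.

For $D\in\mathcal D$, put $q_D=G(\bar D)+\theta^4$ and
$$p_D=\begin{cases}F(\text{union of the blocks contained in }D)&\text{if $D$ is a heavy cell},\\ F(\text{union of the cells contained in }D)&\text{if $D$ is a free block}.\end{cases}$$
If $D$ is a heavy cell, then $\psi(D)\ge p_D/q_D$ and $F(D)\ge p_D$. If $D$ is a free block, every cell $a\subset D$ has $\psi(a)=F(D)/q_D\ge p_D/q_D$. Consequently,
$$\int\psi(I(U,y))\,F(dy)\ge\sum_{D\in\mathcal D}\frac{p_D^2}{q_D}.\tag{3.12}$$

Let $s_\theta(U)$ be the total $F$-measure of the cells that are neither singletons nor heavy, and let $\sigma_\theta=\mathbf E\,s_\theta(U)$. A partition has only countably many cells that are not singletons. Dominated convergence therefore gives $\sigma_\theta\to0$ as $\theta\downarrow0$. Note that $\sigma_\theta$ does not depend on $n$.

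A point of a heavy cell $D$ that is not counted in $p_D$ lies in a boundary block. A point of a free block $D$ that is not counted in $p_D$ lies in a cell that is neither a singleton nor heavy. Hence
$$\sum_D\big(F(D)-p_D\big)\le2\theta+s_\theta(U),\qquad\sum_D\big(q_D-G(D)\big)\le2\theta+\theta^4\Big(N+\frac1\theta\Big)\le8\theta,\tag{3.13}$$
and all summands are non-negative. In particular,
$$\sum_Dp_D\ge m-4\theta-s_\theta(U),\qquad\sum_Dq_D\le G(\mathbb R_+)+8\theta\le9.$$
Together with (3.11) and (3.12), these bounds give
$$\mathbf E\sum_D\frac{(p_D-q_D)^2}{q_D}=\mathbf E\sum_D\Big(\frac{p_D^2}{q_D}-2p_D+q_D\Big)\le16\theta+2\sigma_\theta+o(1).$$
By the Cauchy–Schwarz inequality and (3.13),
$$\limsup_n\ \mathbf E\sum_D|F(D)-G(D)|\le3\sqrt{16\theta+2\sigma_\theta}+10\theta+\sigma_\theta.\tag{3.14}$$

Fix $y$, and consider the half-line $\Gamma=I(U,y)\cup(y,\infty)$. It is a union of cells, so it splits no heavy cell. It splits at most one block, and that block is not a singleton. Therefore
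$$F(\Gamma)\le\sum_{D\subset\Gamma}F(D)+\theta^2+2\theta\le G(\Gamma)+\sum_D|F(D)-G(D)|+3\theta.$$
Apply (3.14), and then let $\theta\downarrow0$. We obtain
$$\mathbf E\big(F(\Gamma)-G_n(\Gamma)\big)_+\longrightarrow0.$$

If $\ell(y)>z$, the event $\{\inf I(U,y)>z\}$ has a probability $c>0$. On this event, $[y,\infty)\subset\Gamma\subset(z,\infty)$. Hence
$$c\,\big(F([y,\infty))-G_n((z,\infty))\big)_+\le\mathbf E\big(F(\Gamma)-G_n(\Gamma)\big)_+\longrightarrow0.$$
The set $\{\ell>z\}$ is empty or an upper half-line. Taking the supremum of $F([y,\infty))$ over its points proves (3.10).

**Step 4. Spline approximation.** Let $f\ge0$ be continuous with compact support and modulus of continuity $\omega$. Put
$$f_n=1_{[t_0,t_K)}\sum_jf(t_j)B_{j,M,t}\in S^+_{t,M},$$
so that $0\le f_n\le\|f\|_\infty$. We show that (3.9) implies
$$\int|f_n-f|\,d\nu_n\longrightarrow0.\tag{3.15}$$

For $x\in[t_{k-1},t_k)$ with $1\le k\le K$, let $\kappa(x)=t_{k-M-1}$. The function $\kappa$ is non-decreasing. If $B_{j,M,t}(x)\ne0$, then $\kappa(x)\le t_j\le x$. Thus $|f_n(x)-f(x)|\le\omega(x-\kappa(x))$.

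Split $[-C,C]$ into a fixed finite number of intervals $D$ of length at most $\gamma$. For each of them, let
$$D'=\{x\in D:\ x<t_K\text{ and }x\ge x'\text{ for some }x'\in D\setminus\Xi_n(\gamma)\}.$$
For $x\in D'$ we have $x-\kappa(x)\le(x-x')+(x'-\kappa(x'))\le2\gamma$. The set $D'$ is empty or an interval. So $D\setminus D'$ consists of at most two intervals, and it is contained in $\Xi_n(\gamma)$. By (3.9) and either form of the mesh condition, $\nu_n(D\setminus D')\to0$. Hence
$$\limsup_n\int|f_n-f|\,d\nu_n\le\omega(2\gamma)+\|f\|_\infty\,\mu(\mathbb R\setminus[-C,C]).$$
Letting $\gamma\downarrow0$ and $C\to\infty$ proves (3.15).

**Step 5. Conclusion.** Take $f$ and $f_n$ as in Step 4. By (3.8), $\mathcal R_n(f_n)$ is finite for large $n$. Choose $Q_n\in\mathcal Q_n$ attaining the supremum in (2.5) up to $1/n$. Since $f_n\ge0$, for every $b>0$,
$$\mathcal R_n(f_n)\le\int f^2d\nu_n-2\int f(x)\min(y,b)\,dQ_n+2(\|f\|_\infty+b)\int|f_n-f|\,d\nu_n+\frac1n.$$
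The first term tends to $\|f\|^2$ by (3.9), and the third tends to zero by (3.15).

For the second term, integrate (3.10) over $z\in[0,b]$. By Fatou's lemma, for every dyadic $J$,
$$\liminf_n\int1_J(x)\min(y,b)\,dQ_n\ge\mathbf E\,1_J(X)\min(\ell(Y),b).\tag{3.16}$$
The function $f$ is a uniform limit from below of finite non-negative combinations of such indicators. So (3.16) also holds with $f$ in place of $1_J$. Letting $b\to\infty$ gives
$$\limsup_n\mathcal R_n(f_n)\le\|f\|^2-2\int fr_*\,d\mu=\|f-r_*\|^2-\|r_*\|^2.$$
Non-negative continuous functions with compact support approximate $r_*$ in $L_2(\mu)$. Therefore
$$\limsup_n\ \inf_{S^+_{t,M}}\mathcal R_n\le-\|r_*\|^2.$$
By (3.8), we may apply (3.2) with $r'=r^\varepsilon$. This yields
$$\limsup_n\|r_n-r_*\|\le\varepsilon+\big(\|r^\varepsilon\|^2-\|r_*\|^2\big)^{1/2}\le\varepsilon+\big(2\varepsilon\|r_*\|+\varepsilon^2\big)^{1/2}.$$
Let $\varepsilon\downarrow0$ along $1,1/2,\dots$ to finish the proof. □

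**Proof of Corollary 3.2.** Let $(X',Y')$ belong to an equivalent model. The sets $\mathcal Q_n$ depend only on the records. By Step 2, they almost surely contain the law of $(X',Y')$ for all large $n$. Applying (3.16) to this constant sequence gives
$$\mathbf E\,1_J(X')\min(Y',b)\ge\mathbf E\,1_J(X)\min(\ell(Y),b)$$
for every dyadic $J$. Both sides are finite measures in $J$, so the inequality extends to open sets and then to Borel sets. Letting $b\to\infty$ shows that the regression function of $Y'$ is at least $r_*$. The models with responses $Y^\varepsilon$ complete the proof of part 1.

If $r$ is identifiable, then $r=r^\varepsilon$ for every $\varepsilon$. Hence $r=r_*$, and part 2 follows from Theorem 3.1.

If $r\ne r_*$, then $r^\varepsilon\ne r$ for small $\varepsilon$. An estimator has the same law in the two models, so it cannot converge to both functions. This proves part 3. □

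## 4. Study of particular models

We now work out the limit for the usual schemes; no numerical experiments are reported. Throughout this section, $E\,r(X)^2<\infty$, condition (3.1) holds, and the censoring variables are jointly independent of $(X,Y)$. Atoms and ties are allowed.

**4.1. Right censored case.** Take $U=R\ge0$. The cells are the singletons of $[0,R]$ and the interval $(R,\infty)$, and every cell is recorded. With $\tau=\operatorname{ess\,sup}R\le\infty$, we have $\ell(y)=\min(y,\tau)$. Thus $r_n$ converges almost surely in $L_2(\mu)$ to $E(\min(Y,\tau)|X=x)$. This limit is $r$ when $Y\le\tau$ a.s. In particular, it is $r$ whenever $R$ has unbounded support, however light its tail is compared with that of $Y$.

**4.2. Mixed censored cases.** In double censoring, $U=(L',R)$ has any joint law with $0\le L'\le R$. The cells are $[0,L')$ if it is non-empty, the singletons of $[L',R]$, and $(R,\infty)$. Every cell is recorded, and $\ell(y)=y$ whenever $g(y)=P(L'\le y\le R)>0$. Hence $g(Y)>0$ a.s. is sufficient for strong consistency, without knowledge of $g$. The same argument covers left censoring, and also middle censoring, where one random interval is the only cell that is not a singleton.

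In twice censoring, $L$ and $R$ are independent. One observes $\max(\min(Y,R),L)$, together with an indicator of the three cases $L<Y\le R$, $L<R<Y$ and $\min(Y,R)\le L$. This is the record in H1 for the partition of Section 4.1, because $\inf A=\min(Y,R)$. Hypothesis H1 becomes
$$\min(Y,R)>\lambda:=\operatorname{ess\,inf}L\quad\text{a.s.}\tag{4.1}$$
Under (4.1), the conclusions of Section 4.1 hold with both censoring laws unknown.

Condition (4.1) cannot simply be deleted. Suppose that $p=P(R\le\lambda)\in(0,1)$. Replace the law of $R$ by its conditional law given $R>\lambda$. Replace $Y$ by $\xi Y$, where $\xi$ is an independent Bernoulli variable with mean $1-p$. The law of the record is unchanged, but the regression function becomes $(1-p)r$.

If $g$ is known, as in [13], we can instead use H2 with $A=\{Y\}$. Then $\ell(y)=y$, and $g(Y)>0$ a.s. suffices.

**4.3. Interval censored case.** Let $U$ be a finite random set of inspection times $0<C_1<\dots<C_k$, where $k$ may be random. The cells are $[0,C_1],(C_1,C_2],\dots,(C_k,\infty)$, and only the cell containing $Y$ is recorded. Here $g\equiv0$, so the weighted criterion of [13] contains no observations.

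Suppose that every open interval of $(0,\infty)$ contains an inspection time with positive probability. Then $\ell(y)=y$ for all $y$, and $r_n$ is strongly consistent for $r$. This includes current status data, where $k=1$, with an unknown inspection law and a response of infinite variance. If the inspection times leave gaps, the same estimator converges to the sharp lower bound $r_*$.
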